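# Phase Diagrams of Competing Epidemics - Limit Shapes and Optimal Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field bi-virus SIS model with homogeneous rates on two connected undirected graphs, two threshold curves decide which viruses survive. We ask which shapes these curves can take, and how large a network must be to produce a given shape. Using the logarithms of the reproduction numbers as coordinates, we prove that a pair of increasing curves from the origin is a locally uniform limit of threshold curves *if and only if* the curves do not cross. To reproduce such a diagram to accuracy $\varepsilon$ on a window of side $L$, we show that $\exp(\Theta(L/\varepsilon))$ nodes suffice and, in the worst case, are necessary. On directed graphs, $O(\varepsilon^{-4})$ nodes suffice for fixed $L$. The lower bound rests on a *potential* that each virus inherits from its own graph: the virus with the larger potential is never excluded. Exact diagrams are more rigid than their limits. The two curves either touch finitely often or merge into the line of equal reproduction numbers.

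## I. Introduction and overview

Two products, opinions or pathogen strains often compete for the same individuals while spreading through different contacts. The bi-virus model describes this by two *Susceptible-Infected-Susceptible* (SIS) epidemics on overlaid graphs. Doshi, Mallick and Eun [1] summarize its long-run behaviour in a phase diagram [1, Fig. 1(b)]. In the plane of effective infection rates $(\tau_1,\tau_2)$, two curves leave the point where both viruses are at threshold. The viruses coexist between the curves, and one of them wins on either side.

This describes the outcome for a given pair of graphs. We study the inverse question: *which phase diagrams can graphs produce, and with how many nodes?* The shape matters for control. An intervention that scales both infection rates equally moves the system along a ray, so the shape determines whether such an intervention can change the winner.

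***Status Quo.*** For identical graphs, the virus with the larger rate wins [4]. For distinct graphs, Sahneh and Scoglio [3] computed the slopes of the curves at threshold and at infinity, and proposed an interpolation in between. They showed that coexistence occurs unless the graphs have proportional degree vectors and equal Perron vectors, and left that case open. Santos *et al.* [5] confined the coexistence region to a cone given by the extreme degrees. Later work treats nonlinear rates [2], bounds on coexistence equilibria [6], and bistability under heterogeneous rates [7], [8]. We know of no earlier description of the possible global shapes. Even the global ordering of the two curves is inferred in [1] from their initial slopes.

***Our Contributions.*** We work with homogeneous rates and, unless stated otherwise, with simple, connected, undirected graphs.

1. We determine all limit shapes. Increasing curves can be approximated by threshold curves exactly when they do not cross (Theorem IV.2).
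2. We determine the worst-case cost of approximation up to a constant in the exponent, and show that directed graphs are exponentially cheaper (Theorem IV.3).
3. We find a potential that orders viruses in competition (Theorem III.1). The curve of equal potentials runs between the threshold curves, and its total turning away from threshold is at most logarithmic in the number of nodes (Theorem III.2).
4. We show that all contact points of the threshold curves lie on one ray. We also give an exact criterion for the absence of coexistence, which covers the case left open in [3] (Theorem III.3).

***Structure of the paper.*** Section II introduces the model. Section III derives the constraints that every diagram obeys, and Section IV states the realization results. Section V gives examples, and Section VI concludes. Appendices A and B contain auxiliary results, and Appendix C proves the theorems.

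## II. Preliminaries

### A. Basic Notations

Vector inequalities are entrywise, and $\mathbf x\gg\mathbf y$ means $x_i>y_i$ for all $i$. We write $\lambda(\mathbf M)$ for the spectral radius of a non-negative matrix, and $\mathbf S_{\mathbf x}\triangleq\mathrm{diag}(\mathbf 1-\mathbf x)$. A *network* $\mathcal G$ is a pair of simple, connected, undirected graphs on the same $N\ge2$ nodes, with adjacency matrices $\mathbf A$ and $\mathbf B$.

### B. The SIS Model

The single-virus model is $\dot{\mathbf x}=\beta\mathbf S_{\mathbf x}\mathbf A\mathbf x-\delta\mathbf x$ on $[0,1]^N$. Let $\tau\triangleq\beta/\delta$.

**Theorem II.1** ([9]). *Let $\mathbf A$ be non-negative and irreducible. All non-zero solutions converge to one equilibrium $\mathbf x^*(\tau)$. It is $\mathbf 0$ if $\tau\lambda(\mathbf A)\le1$. Otherwise it is the unique solution in $(0,1)^N$ of*

$$\frac{x_i}{1-x_i}=\tau[\mathbf A\mathbf x]_i,\qquad i=1,\dots,N.\tag{1}$$

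### C. The Bi-Virus Model and its Phase Diagram

The bi-virus model is

$$\dot{\mathbf x}=\beta_1\mathbf S_{\mathbf x+\mathbf y}\mathbf A\mathbf x-\delta_1\mathbf x,\qquad
\dot{\mathbf y}=\beta_2\mathbf S_{\mathbf x+\mathbf y}\mathbf B\mathbf y-\delta_2\mathbf y,$$

with $\mathbf x,\mathbf y\ge\mathbf 0$ and $\mathbf x+\mathbf y\le\mathbf 1$. Put $\tau_k\triangleq\beta_k/\delta_k$, and let $\mathbf x^*(\tau_1)$ and $\mathbf y^*(\tau_2)$ be the single-virus equilibria on $\mathbf A$ and $\mathbf B$. The *reproduction numbers* and *invasion numbers* are

$$R_1\triangleq\tau_1\lambda(\mathbf A),\quad R_2\triangleq\tau_2\lambda(\mathbf B),\quad
I_1\triangleq\tau_1\lambda(\mathbf S_{\mathbf y^*}\mathbf A),\quad I_2\triangleq\tau_2\lambda(\mathbf S_{\mathbf x^*}\mathbf B).$$

**Theorem II.2** ([1, Theorems IV.2 and IV.3]). *Let $R_1,R_2>1$, and let both viruses be present initially. If $I_1>1\ge I_2$, the solution converges to $(\mathbf x^*,\mathbf 0)$. If $I_2>1\ge I_1$, it converges to $(\mathbf 0,\mathbf y^*)$. If $I_1,I_2>1$, both viruses persist.*

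We use this theorem only to interpret the invasion numbers. Appendix B supplies a step that its proof in [1] leaves out.

Our coordinates are $s\triangleq\log R_1\ge0$ and $t\triangleq\log R_2\ge0$. Define

$$f_{\mathcal G}(s)\triangleq\log\frac{\lambda(\mathbf B)}{\lambda(\mathbf S_{\mathbf x^*}\mathbf B)},\qquad
g_{\mathcal G}(t)\triangleq\log\frac{\lambda(\mathbf A)}{\lambda(\mathbf S_{\mathbf y^*}\mathbf A)}.$$

Then $I_2=e^{t-f_{\mathcal G}(s)}$ and $I_1=e^{s-g_{\mathcal G}(t)}$.

**Definition II.3.** A *diagram* is a pair $(f,g)$ of increasing homeomorphisms of $[0,\infty)$. Its curves are $\Gamma_f\triangleq\{t=f(s)\}$ and $\Gamma_g\triangleq\{s=g(t)\}$. It is *admissible*, or *non-crossing*, if $f\le g^{-1}$.

By Appendix A, $(f_{\mathcal G},g_{\mathcal G})$ is a diagram. Its coexistence region is $\{f_{\mathcal G}(s)<t<g_{\mathcal G}^{-1}(s)\}$.

## III. A potential for competing epidemics

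### A. The Potential

Define

$$W_{\mathbf A}(\tau)\triangleq\tfrac12\,\mathbf x^*(\tau)^T\mathbf A\,\mathbf x^*(\tau),\qquad
P_{\mathbf A}(\tau)\triangleq\int_0^\tau W_{\mathbf A}(\tau')\,d\tau',$$

and likewise $W_{\mathbf B}$ and $P_{\mathbf B}$. Thus $W_{\mathbf A}$ is the mean-field number of edges with both ends infected. We call $P_{\mathbf A}(\tau_1)$ the *potential* of Virus 1.

Above threshold, each potential increases strictly from $0$ to $\infty$. The equation $P_{\mathbf A}(\tau_1)=P_{\mathbf B}(\tau_2)$ therefore defines an increasing curve $t=\psi(s)$, which we call the *balance curve*.

**Theorem III.1** (The larger potential survives). *Let $R_1,R_2>1$. If $I_2\le1$, then $P_{\mathbf B}(\tau_2)\le P_{\mathbf A}(\tau_1)$, with equality only if $\mathbf x^*=\mathbf y^*$. The same holds with the viruses exchanged. Consequently,*

$$f_{\mathcal G}\le\psi\le g_{\mathcal G}^{-1}.\tag{2}$$

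The potential does not depend on the competitor or on the labelling of the nodes. So a single balance curve lies between the threshold curves for *every* way of overlaying two given graphs. On isomorphic graphs, for example, the virus with the larger effective rate is never excluded. The theorem also rules out cycles of viruses in which each excludes the next in pairwise competition.

### B. Turning and Rigidity

**Theorem III.2** (Logarithmic turning). *In the $(\tau_1,\tau_2)$-plane, the balance curve is $C^1$ above threshold, with slope*

$$\frac{d\tau_2}{d\tau_1}=\frac{W_{\mathbf A}(\tau_1)}{W_{\mathbf B}(\tau_2)}.\tag{3}$$

*For $\gamma\in(0,1)$, consider the part of the curve where $R_1,R_2\ge1/(1-\gamma)$. The total variation of its tangent angle there is at most $\log(N/\gamma^2)$.*

A *contact point* is a point with $R_1,R_2>1$ and $I_1=I_2=1$, that is, a point above threshold where the two curves meet.

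**Theorem III.3** (Rigidity). *All contact points of a network lie on one ray $\tau_2=c\tau_1$. Moreover, exactly one of the following holds.*

*(i) $\big(\lambda(\mathbf B)\mathbf A-\lambda(\mathbf A)\mathbf B\big)\mathbf x^*(\tau)=\mathbf 0$ for all $\tau$. In this case both threshold curves equal the line $R_1=R_2$, and the coexistence region is empty.*

*(ii) There are finitely many contact points. In this case, for all but finitely many $\tau_1>1/\lambda(\mathbf A)$, the viruses coexist for a non-empty open interval of values of $\tau_2$.*

Hence, if a network has no coexistence region, its winner is always the virus with the larger reproduction number.

## IV. Realization of phase diagrams

**Definition IV.1.** A network *reproduces* a diagram $(f,g)$ to accuracy $\varepsilon$ on $[0,L]^2$ if the following hold at every $(s,t)\in[0,L]^2$, with distances measured in the maximum norm.

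- If $(s,t)$ is farther than $\varepsilon$ from $\Gamma_f$, then $I_2-1$ has the sign of $t-f(s)$.
- If $(s,t)$ is farther than $\varepsilon$ from $\Gamma_g$, then $I_1-1$ has the sign of $s-g(t)$.

Let $N(L,\varepsilon)$ be the least number such that every admissible diagram is reproduced in this sense by a network with at most that many nodes.

**Theorem IV.2** (Limit shapes). *A diagram $(f,g)$ is a locally uniform limit of diagrams of networks if and only if it is admissible.*

**Theorem IV.3** (Optimal size). *Let $L\ge1$ and $0<\varepsilon\le10^{-3}$.*

*(i) We have*

$$\frac{L}{20\,\varepsilon}\le\log N(L,\varepsilon)\le\frac{60\,L}{\varepsilon}.$$

*(ii) If the two graphs may be strongly connected, unweighted directed graphs, then $O(L^3e^{4L}\varepsilon^{-4})$ nodes suffice to reproduce every admissible diagram.*

Part (ii) concerns the invasion numbers, as in Definition IV.1. We do not claim Theorem II.2 for directed graphs.

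*Sketch of the proof.* Place closely spaced points along each prescribed curve. For each point, build a community whose two epidemic thresholds are the coordinates of that point. The communities grow geometrically along the curve, so a later community strongly affects the earlier ones and feels little in return. For given rates, the last community above threshold decides the outcome in its chain, because its winner floods all earlier communities. One chain sets the survival threshold of Virus 1, and the other sets that of Virus 2.

For the lower bound, we prescribe a zigzag with no coexistence region. By (2), the balance curve must follow it. By (3), the slope of that curve is a ratio of two increasing functions, so every turn multiplies one of them by a constant factor. The number of nodes limits their total growth. $\square$

***Comparison to existing literature.*** The results of [3] describe the two ends of a diagram, and those of [5] enclose it in a cone. Theorem III.1 orders the curves along their whole length. Theorem IV.2 shows that no further constraint on diagrams survives passage to the limit. Conversely, the end slopes of [3] do not reveal the constraints of Theorems III.2 and III.3. Pairs of matrices that share an endemic state were used in [7] to construct lines of equilibria. With general heterogeneous rates, the ordering (2) can fail [7], [8].

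The closest analogue we know outside epidemics is due to Lou, Martínez and Poláčik [10]. They obtain arbitrarily many branches and loops of coexistence states in a Lotka–Volterra system as a common diffusion rate varies. Here we prescribe a whole two-parameter diagram and determine its cost. Our variational description of $\mathbf x^*$ is a discrete counterpart of the energy method for sublinear elliptic equations [12]. Extremum principles for competition go back to MacArthur [13].

## V. Examples

**Example V.1** (Repeated changes of winner). Take $f(s)=s+\frac12\sin s$ and $g=f^{-1}$. At the points $s=t=\pi/2+l\pi$, $l=0,1,2,\dots$, this diagram prescribes Virus 1 and Virus 2 alternately as sole survivor. By Theorem IV.2, one network realizes any finite number of these outcomes. So for two viruses with *equal* reproduction numbers, a uniform reduction of the infection rates can change the winner arbitrarily often.

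On any fixed window, the coexistence region of such a network can be made as thin as we like. By Theorem III.3, it can never be made empty.

**Example V.2** (Prescribed contact points). The proof of Theorem III.3 also applies to symmetric, irreducible, non-negative weights. In that class, every non-empty finite subset $\{(\tau^{(j)},c\tau^{(j)})\}_{j=1}^p$ of a ray in the open quadrant is a contact set.

To see this, let $N=p+3$ and $\mathbf A=\mathbf d\mathbf d^T$, where the $d_i>0$ are distinct and $\tau^{(j)}\mathbf d^T\mathbf d>1$ for all $j$. By (1), $x_i^*=d_iw/(1+d_iw)$, where $w=\tau\mathbf d^T\mathbf x^*$ increases strictly above threshold. Let $w_j$ be its value at $\tau^{(j)}$. Define $\mathbf r$ by the partial fraction expansion

$$\sum_i\frac{r_id_i}{1+d_iw}=\frac{w\prod_j(w-w_j)}{\prod_i(1+d_iw)}.$$

Put $\mathbf B=(\mathbf A+\gamma\mathbf r\mathbf r^T)/c$, which is positive for small $\gamma>0$. Above threshold, $(\mathbf A-c\mathbf B)\mathbf x^*$ vanishes exactly at the $\tau^{(j)}$. By (7) in Appendix C, the contact points are exactly the prescribed ones.

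Setting $w=0$ gives $\mathbf r^T\mathbf d=0$. Multiplying by $w$ and letting $w\to\infty$ gives $\mathbf r^T\mathbf 1=0$. These weighted layers therefore have proportional degree vectors and equal Perron vectors, and they still support coexistence.

## VI. Concluding Remarks

Among increasing curves, non-crossing characterizes the limits of bi-virus phase diagrams. On undirected graphs, intricate diagrams require exponentially many nodes, because a thin coexistence region can turn only as the number of infected edges grows.

Our networks have large degrees, and the winner may occupy a small fraction of the nodes. The limit shapes under a degree bound remain open. Our lower bound uses a diagram that depends on $\varepsilon$, so the cost of approximating one fixed smooth diagram also remains open.

## References

[1] V. Doshi, S. Mallick, and D. Y. Eun, "Competing epidemics on graphs - global convergence and coexistence," *IEEE INFOCOM*, 2021. arXiv:2104.10872.

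[2] V. Doshi, S. Mallick, and D. Y. Eun, "Convergence of bi-virus epidemic models with non-linear rates on networks - a monotone dynamical systems approach," arXiv:2210.05083.

[3] F. D. Sahneh and C. Scoglio, "Competitive epidemic spreading over arbitrary multilayer networks," *Phys. Rev. E*, vol. 89, 062817, 2014. Preprint version: arXiv:1308.4880.

[4] B. A. Prakash, A. Beutel, R. Rosenfeld, and C. Faloutsos, "Winner takes all: competing viruses or ideas on fair-play networks," *WWW*, 2012.

[5] A. Santos, J. M. F. Moura, and J. M. F. Xavier, "Bi-virus SIS epidemics over networks: qualitative analysis," *IEEE Trans. Netw. Sci. Eng.*, vol. 2, 2015.

[6] V. Doshi, J. Hu, and D. Y. Eun, "Bi-SIS epidemics on graphs - quantitative analysis of coexistence equilibria," arXiv:2209.07304.

[7] M. Ye, B. D. O. Anderson, and J. Liu, "Convergence and equilibria analysis of a networked bivirus epidemic model," arXiv:2111.07507.

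[8] M. Ye, B. D. O. Anderson, A. Janson, S. Gracy, and K. H. Johansson, "Competitive epidemic networks with multiple survival-of-the-fittest outcomes," arXiv:2111.06538.

[9] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, 1976.

[10] Y. Lou, S. Martínez, and P. Poláčik, "Loops and branches of coexistence states in a Lotka–Volterra competition model," *J. Differential Equations*, vol. 230, 2006.

[11] X. He and W.-M. Ni, "Global dynamics of the Lotka–Volterra competition-diffusion system: diffusion and spatial heterogeneity I," *Comm. Pure Appl. Math.*, vol. 69, 2016.

[12] H. Brezis and L. Oswald, "Remarks on sublinear elliptic equations," *Nonlinear Anal.*, vol. 10, 1986.

[13] R. MacArthur, "Species packing and competitive equilibrium for many species," *Theor. Popul. Biol.*, vol. 1, 1970.

[14] C. D. Meyer, *Matrix Analysis and Applied Linear Algebra*. SIAM, 2000.

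[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

## Appendix A. Basic Results on Matrices and Endemic States

We use the following facts about a non-negative matrix $\mathbf M$ [14].

- The spectral radius is monotone in the entries, strictly so for irreducible matrices. It is at least that of any principal submatrix.
- If $\mathbf M\mathbf v\le c\mathbf v$ for some $\mathbf v\gg\mathbf 0$, then $\lambda(\mathbf M)\le c$.
- For irreducible $\mathbf M$, a positive eigenvector is unique up to scale and has eigenvalue $\lambda(\mathbf M)$.

In particular, (1) gives $\tau\lambda(\mathbf S_{\mathbf x^*}\mathbf A)=1$ above threshold. If $\mathbf M$ is symmetric and $\mathbf x\in[0,1)^N$, then $\mathbf S_{\mathbf x}\mathbf M$ is similar to $\mathbf S_{\mathbf x}^{1/2}\mathbf M\mathbf S_{\mathbf x}^{1/2}$. Hence

$$\lambda(\mathbf S_{\mathbf x}\mathbf M)\le1\quad\Longrightarrow\quad\mathbf z^T\mathbf M\mathbf z\le\sum_i\frac{z_i^2}{1-x_i}\ \text{ for all }\mathbf z.\tag{4}$$

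**Lemma A.1** (Comparison). *Let $\mathbf A$ be non-negative and irreducible.*

*(i) If $\mathbf z\in[0,1)^N$ and $z_i/(1-z_i)\le\tau[\mathbf A\mathbf z]_i$ for all $i$, then $\mathbf z\le\mathbf x^*$.*

*(ii) If $\mathbf z\in(0,1]^N$ and $\tau[\mathbf A\mathbf z]_i\le z_i/(1-z_i)$ whenever $z_i<1$, then $\mathbf x^*\le\mathbf z$.*

*Proof.* The map $T(\mathbf z)_i=\tau[\mathbf A\mathbf z]_i/(1+\tau[\mathbf A\mathbf z]_i)$ is monotone on $[0,1]^N$, and its fixed points are $\mathbf 0$ and $\mathbf x^*$. In (i), the iterates of $\mathbf z$ increase to a fixed point.

In (ii), we may assume $\tau\lambda(\mathbf A)>1$. A small positive multiple $\mathbf v$ of the Perron vector satisfies $\mathbf v\le\mathbf z$ and $\mathbf v\le T(\mathbf v)$. Its iterates increase to $\mathbf x^*$. They stay below $\mathbf z$ because $T(\mathbf z)\le\mathbf z$. $\square$

By (i) and (1), every entry of $\mathbf x^*(\tau)$ increases strictly above threshold. Applying (i) to constant vectors gives $\mathbf x^*\to\mathbf 1$ as $\tau\to\infty$. Also, $I_2$ is non-increasing in $\tau_1$ and increasing in $\tau_2$.

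Now put $\Phi(z)\triangleq-z-\log(1-z)$ and, on $[0,1)^N$,

$$E_{\mathbf M}(\mathbf z)\triangleq\tfrac12\mathbf z^T\mathbf M\mathbf z-\sum_i\Phi(z_i),\qquad
H(\mathbf x)\triangleq\sum_i\left[\frac{x_i^2}{2(1-x_i)}-\Phi(x_i)\right].$$

**Lemma A.2.** *Let $\mathbf M$ be symmetric and non-negative, and let $\mathbf x,\mathbf z\in[0,1)^N$. If $\lambda(\mathbf S_{\mathbf x}\mathbf M)\le1$, then $E_{\mathbf M}(\mathbf z)\le H(\mathbf x)$, with equality only if $\mathbf z=\mathbf x$.*

*Proof.* By (4), $E_{\mathbf M}(\mathbf z)\le\sum_i\big[z_i^2/(2(1-x_i))-\Phi(z_i)\big]$. The derivative of the $i$-th term in $z_i$ is $z_i\big[(1-x_i)^{-1}-(1-z_i)^{-1}\big]$. So that term has its unique maximum at $z_i=x_i$. $\square$

**Lemma A.3.** *For symmetric $\mathbf A$, the map $\tau\mapsto\mathbf x^*(\tau)$ is continuous, and*

$$P_{\mathbf A}(\tau)=\max_{\mathbf z}E_{\tau\mathbf A}(\mathbf z)=E_{\tau\mathbf A}(\mathbf x^*)=H(\mathbf x^*).\tag{5}$$

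*If $R=\tau\lambda(\mathbf A)>1$, then*

$$\tfrac12\lambda(\mathbf A)(1-1/R)^2\le W_{\mathbf A}(\tau)\le\tfrac12\lambda(\mathbf A)N.\tag{6}$$

*Proof.* Equation (1) gives $E_{\tau\mathbf A}(\mathbf x^*)=H(\mathbf x^*)$. Since $\tau\lambda(\mathbf S_{\mathbf x^*}\mathbf A)\le1$, Lemma A.2 shows that $\mathbf x^*$ is the unique maximizer. For bounded $\tau$, it stays in a compact subset of $[0,1)^N$. Limits of maximizers are maximizers, so $\mathbf x^*$ is continuous.

Let $p(\tau)$ be the maximum. For $\tau<\tau'$, evaluating each functional at the maximizer of the other gives

$$W_{\mathbf A}(\tau)\le\frac{p(\tau')-p(\tau)}{\tau'-\tau}\le W_{\mathbf A}(\tau').$$

Thus $p'=W_{\mathbf A}$. Since $p$ vanishes below threshold, $p=P_{\mathbf A}$.

The upper bound in (6) is the Rayleigh bound. For the lower bound, $1=\tau\lambda(\mathbf S_{\mathbf x^*}\mathbf A)\ge R(1-\max_ix_i^*)$, so some $x_i^*\ge1-1/R$ (see also [6]). Hence $2\tau W_{\mathbf A}=\sum_i(x_i^*)^2/(1-x_i^*)\ge R(1-1/R)^2$. $\square$

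These properties of $\mathbf x^*$ and $\mathbf y^*$ show that $f_{\mathcal G}$, $g_{\mathcal G}$ and $\psi$ are increasing homeomorphisms of $[0,\infty)$.

## Appendix B. A Supplement to Theorem II.2

When $I_1>1\ge I_2$, the proof in [1] constructs an equilibrium at which Virus 1 is present and identifies it with $(\mathbf x^*,\mathbf 0)$. This requires that no coexistence equilibrium exist. We verify this by adapting an argument of He and Ni [11].

Suppose $(\mathbf x,\mathbf y)\gg\mathbf 0$ is an equilibrium. Put $u_i=1/(1-x_i^*)$, $v_i=1/(1-x_i-y_i)$ and $r_i=x_i/x_i^*$. Lemma A.1(i) gives $r_i\le1$. The equilibrium equations give

$$x_i^*x_i(u_i-v_i)=\tau_1\sum_ja_{ij}x_i^*x_j^*(r_i-r_j).$$

Multiply by $(1-r_i)^2/r_i$, which is decreasing in $r_i\in(0,1]$, and sum over $i$. Symmetry of $\mathbf A$ yields $\sum_i(x_i^*-x_i)^2(u_i-v_i)\le0$. On the other hand, (4) and $I_2\le1$ give $\sum_iy_i^2v_i=\tau_2\mathbf y^T\mathbf B\mathbf y\le\sum_iy_i^2u_i$. Therefore

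$$\sum_i(y_i+x_i^*-x_i)(x_i+y_i-x_i^*)(u_i-v_i)\ge0.$$

The $i$-th term is negative unless $x_i+y_i=x_i^*$, so $\mathbf x+\mathbf y=\mathbf x^*$. Then $\mathbf x$ and $\mathbf x^*$ are both Perron vectors of $\mathbf S_{\mathbf x^*}\mathbf A$. Hence $\mathbf x$, and with it $\mathbf y$, is proportional to $\mathbf x^*$. The equation for $\mathbf y$ now gives $\mathbf y^*=\mathbf x^*$, so $I_1=1$. This is a contradiction.

## Appendix C. Proofs of the Main Results

### Proof of Theorem III.1

If $I_2\le1$, then (5) and Lemma A.2 give

$$P_{\mathbf B}(\tau_2)=E_{\tau_2\mathbf B}(\mathbf y^*)\le H(\mathbf x^*)=P_{\mathbf A}(\tau_1),$$

with equality only if $\mathbf x^*=\mathbf y^*$. In that case $I_1=I_2=1$. So $I_2\ge1$ on the balance curve, and by symmetry $I_1\ge1$ there. This is (2). $\square$

### Proof of Theorem III.2

Above threshold, $P_{\mathbf A}'=W_{\mathbf A}$ and $P_{\mathbf B}'=W_{\mathbf B}$ are continuous and positive. This gives (3).

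Both $\log W_{\mathbf A}$ and $\log W_{\mathbf B}$ increase along the curve. On the stated part, each increases by at most $\log(N/\gamma^2)$, by (6). So the logarithm of the slope has total variation at most $2\log(N/\gamma^2)$. Finally, $v\mapsto\arctan e^v$ is $\frac12$-Lipschitz. $\square$

### Proof of Theorem III.3

At a contact point, Theorem III.1 applies in both directions, so $\mathbf x^*=\mathbf y^*$. Conversely, this equality implies $I_1=I_2=1$. By the uniqueness in Theorem II.1, for $R_1>1$,

$$(\tau_1,\tau_2)\text{ is a contact point}\iff(\tau_1\mathbf A-\tau_2\mathbf B)\,\mathbf x^*(\tau_1)=\mathbf 0.\tag{7}$$

Let $(\tau_1,\tau_2)$ and $(\tau_1',\tau_2')$ be contact points, with endemic states $\mathbf x$ and $\mathbf x'$. By (7) and symmetry,

$$\frac{\tau_2}{\tau_1}=\frac{\mathbf x'^T\mathbf A\mathbf x}{\mathbf x'^T\mathbf B\mathbf x}=\frac{\tau_2'}{\tau_1'}.$$

So all contact points have the same ratio $c$.

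Suppose there are infinitely many. The set of $\tau>1/\lambda(\mathbf A)$ with $(\mathbf A-c\mathbf B)\mathbf x^*(\tau)=\mathbf 0$ is a projection of a semialgebraic set. By the Tarski–Seidenberg theorem [15], it is a finite union of points and intervals. Hence it contains an interval.

The Jacobian of (1) is $\mathbf S_{\mathbf x^*}^{-2}-\tau\mathbf A$, which is positive definite by (4). So $\mathbf x^*$ is real analytic above threshold, and $(\mathbf A-c\mathbf B)\mathbf x^*$ vanishes identically. Then $f_{\mathcal G}(s)=s+\log\big(c\lambda(\mathbf B)/\lambda(\mathbf A)\big)$ for all $s>0$. Letting $s\to0$ gives $c=\lambda(\mathbf A)/\lambda(\mathbf B)$, which is the identity in (i).

Conversely, by (7), that identity makes every point with $R_1=R_2>1$ a contact point. The last assertion in (ii) follows from (2). $\square$

### Proof of Theorem IV.3(i): lower bound

Let $\Gamma_f$ be the polygonal curve with vertices $v_0=(0,0),v_1,v_2,\dots$, where

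$$v_{l+1}-v_l=\begin{cases}(\varepsilon,19\varepsilon),&l\text{ even},\\(19\varepsilon,\varepsilon),&l\text{ odd}.\end{cases}$$

Let $g=f^{-1}$. Suppose that a network with $N$ nodes reproduces this admissible diagram, and put $J=\lfloor(L-2\varepsilon)/(20\varepsilon)\rfloor$.

For $2\le l\le2J$, the points $v_l\pm(2\varepsilon,-2\varepsilon)$ lie in the window, at distance $2\varepsilon$ from the curve. At the first we have $I_2<1$, and at the second $I_1<1$. By (2), the balance curve separates them. It therefore contains a point $v_l+(e_l,-e_l)$ with $|e_l|\le2\varepsilon$.

The chord from the $l$-th such point to the next has slope at least $15/5=3$ for even $l$, and at most $1/3$ for odd $l$. The mean value theorem gives $\varepsilon<\xi_2<\dots<\xi_{2J-1}<L$ with $\psi'(\xi_l)\ge3$ for even $l$ and $\psi'(\xi_l)\le1/3$ for odd $l$.

Put $Q_1(s)=\tau_1W_{\mathbf A}(\tau_1)$ and $Q_2(t)=\tau_2W_{\mathbf B}(\tau_2)$. Both functions increase, and (3) reads $\psi'(s)=Q_1(s)/Q_2(\psi(s))$. For the $J-2$ odd indices $l=3,5,\dots,2J-3$, we obtain

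$$Q_1(\xi_{l+1})\ge3Q_2(\psi(\xi_{l+1}))\ge3Q_2(\psi(\xi_l))\ge9Q_1(\xi_l).$$

Since $e^s(1-e^{-s})^2\ge s^2$, the bounds (6) give $s^2/2\le Q_1(s)\le Ne^s/2$. Hence $9^{J-2}\le Ne^L/\varepsilon^2$. Using $J-2\ge L/(20\varepsilon)-3.1$, we conclude that

$$\log N\ge\frac{L}{10\varepsilon}-7-L-2\log\frac1\varepsilon\ge\frac{L}{20\varepsilon}$$

for $L\ge1$ and $\varepsilon\le10^{-3}$. $\square$

### Proof of Theorem IV.3(i): upper bound

Fix an admissible diagram $(f,g)$.

**Step 1: parameters.** Set

$$n=\lceil2/\varepsilon\rceil,\quad\eta=1/n,\quad m=\lceil2Ln\rceil,\quad\rho=36,$$

$$M=\lceil8ne^{m\eta}\rceil,\quad Z=2n\rho^{2m},\quad\Lambda=ZM,\quad c_d=\lceil d^2e^{d\eta}\rceil\quad(d\ge1).$$

Then $\Lambda e^{-m\eta}\ge16n^2$. Also $c_d\le4^d$, because $d^2\le(9/4)^d$ and $e^\eta\le16/9$.

For $\alpha\in\{f,g\}$ and $0\le k\le m$, let $(s_k^\alpha,t_k^\alpha)$ be the point of $\Gamma_\alpha$ on the line $s+t=k\eta$. When $k$ increases by one, each coordinate increases by at most $\eta$. Admissibility gives

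$$s_k^f\ge s_k^g,\qquad t_k^f\le t_k^g.\tag{8}$$

Put $D_k^\alpha=Z\lceil Me^{-s_k^\alpha}\rceil$. We omit $\alpha$ when it is fixed. The $D_k$ are even and non-increasing in $k$, with $D_0=\Lambda$ and

$$\Lambda e^{-s_k}\le D_k\le(1+\eta/8)\Lambda e^{-s_k}.\tag{9}$$

**Step 2: the graphs.** The nodes form disjoint classes $V_k^\alpha$, where $V_k^\alpha$ is a copy of the integers modulo $2\Lambda\rho^{2k}$. We call $V_0^\alpha,\dots,V_m^\alpha$ *chain* $\alpha$. The graph $\mathbf A$ has three kinds of edges.

- **(E1)** Within $V_k^\alpha$, join $v$ to $v\pm1,\dots,v\pm D_k^\alpha/2$.
- **(E2)** For $j<k$, put $d=k-j$ and $q=\eta c_d\rho^{-2d}D_k^\alpha$. This is a positive integer not exceeding $\Lambda$. Join each $v\in V_k^\alpha$ to the residues of $v+1,\dots,v+q$ in $V_j^\alpha$. Each node of $V_j^\alpha$ then has $q\rho^{2d}=\eta c_dD_k^\alpha$ neighbours in $V_k^\alpha$.
- **(E3)** Add one edge between $V_0^f$ and $V_0^g$.

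Define $\mathbf B$ on the same nodes in the same way, with $t_k^\alpha$ in place of $s_k^\alpha$. Both graphs are simple and connected.

The number of nodes is at most $8\Lambda\rho^{2m}=16nM\rho^{4m}$. Our assumptions give $m\le4.003L/\varepsilon$ and $\log(16nM)\le L/\varepsilon$. Hence $\log N\le60L/\varepsilon$.

**Step 3: a weighted row bound.** Let $\boldsymbol\zeta$ equal $\rho^{-k}$ on $V_k^f\cup V_k^g$. Suppose that $\mathbf 0\le\mathbf z\le\mathbf 1$, and that $\mathbf z\le\kappa\boldsymbol\zeta$ on chain $\alpha$ for some $\kappa\ge\eta/2$. We claim that

$$[\mathbf A\mathbf z]_i\le\Lambda e^{-s_j+\eta/2}\,\kappa\zeta_i\qquad\text{for }i\in V_j^\alpha.\tag{10}$$

Edges of types (E1) and (E2) contribute at most

$$\kappa\zeta_iD_j\Big(1+2\eta\sum_{d\ge1}c_d\rho^{-d}\Big)\le\kappa\zeta_iD_j(1+\eta/4).$$

The edge (E3) occurs only for $j=0$, and contributes at most $1\le(\eta/8)\Lambda\kappa$. Now (10) follows from (9) and $(1+\eta/8)(1+\eta/4)+\eta/8\le e^{\eta/2}$. The same bound holds for $\mathbf B$, with $t_j$ in place of $s_j$.

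Taking $\mathbf z=\boldsymbol\zeta$ and $\kappa=1$ bounds the spectral radii from above. The $\Lambda$-regular subgraphs on $V_0^f$ bound them from below. Thus $\lambda(\mathbf A),\lambda(\mathbf B)\in[\Lambda,\Lambda e^{\eta/2}]$. Writing $\tau_1=e^\sigma/\Lambda$ and $\tau_2=e^\theta/\Lambda$, we get

$$s-\eta/2\le\sigma\le s,\qquad t-\eta/2\le\theta\le t.\tag{11}$$

**Step 4: the endemic state.** For either chain and every $k$, we prove:

- **(a)** If $\sigma\ge s_k+\eta$, then $1-x_i^*\le e^{-(k-j)\eta}$ for all $j<k$ and $i\in V_j$.
- **(b)** If $\sigma\le s_k-\eta$, then $x_i^*\le\eta/2$ for all $i\in V_k$.

For (a), let $\mathbf z$ equal $b_k=1-e^{-\eta}$ on $V_k$ and $b_j=1-e^{-(k-j)\eta}$ on $V_j$ for $j<k$. Let it vanish elsewhere. By (9), $\tau_1D_j\ge\tau_1D_k\ge e^\eta$ for $j\le k$. So on $V_k$ we have $\tau_1[\mathbf A\mathbf z]_i\ge e^\eta b_k=b_k/(1-b_k)$.

For $d=k-j\ge1$, we have $b_j\le db_k$, $b_j\le d\eta$ and $1/(1-b_j)=e^{d\eta}$. So on $V_j$,

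$$\tau_1[\mathbf A\mathbf z]_i\ge b_j+\eta c_db_k\ge b_j+\frac{b_j^2}{1-b_j}=\frac{b_j}{1-b_j}.$$

Lemma A.1(i) gives (a).

For (b), let $\kappa=(\eta/2)\rho^k$. Put $z_i=\min\{1,\kappa\zeta_i\}$ on the chain under consideration, and $z_i=1$ on the other chain. If $i\in V_j$ and $z_i<1$, then

$$s_k-s_j\le\max\{0,k-j\}\,\eta\le(\eta/2)\rho^{k-j}=z_i.$$

By (10),

$$\tau_1[\mathbf A\mathbf z]_i\le e^{s_k-s_j}z_i\le e^{z_i}z_i\le\frac{z_i}{1-z_i}.$$

Lemma A.1(ii) gives (b).

**Step 5: the invasion numbers.** We show that for every $k$,

$$I_2<1\quad\text{if }\sigma\ge s_k^f+\eta\text{ and }\theta\le t_k^f-\eta,\tag{12}$$

$$I_2>1\quad\text{if }\sigma\le s_k^f-\eta\text{ and }\theta\ge t_k^f+\eta.\tag{13}$$

By (8), the hypotheses of (12) also hold with $g$ in place of $f$, so (a) applies to both chains. For $i\in V_j^\alpha$, the bound (10) for $\mathbf B$ gives

$$\tau_2(1-x_i^*)[\mathbf B\boldsymbol\zeta]_i\le(1-x_i^*)\,e^{t_k^\alpha-t_j^\alpha}\,e^{-\eta/2}\zeta_i\le e^{-\eta/2}\zeta_i.$$

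The last inequality is immediate for $j\ge k$. For $j<k$, it follows from (a) and $t_k^\alpha-t_j^\alpha\le(k-j)\eta$. Hence $I_2\le e^{-\eta/2}$, which proves (12).

For (13), restrict $\mathbf S_{\mathbf x^*}\mathbf B$ to $V_k^f$. On that class, $\mathbf B$ is regular of degree at least $\Lambda e^{-t_k^f}$. By (b), $I_2\ge(1-\eta/2)e^\eta>1$.

**Step 6: conclusion.** Let $(s,t)\in[0,L]^2$ be farther than $\varepsilon\ge2\eta$ from $\Gamma_f$. Let $(s',t')\in\Gamma_f$ satisfy $s'+t'=s+t$, and put $k=\lfloor(s+t)/\eta\rfloor\le m$. Then $s'-s_k^f$ and $t'-t_k^f$ lie in $[0,\eta]$.

- If $t<f(s)$, then $s-s'=t'-t>2\eta$. By (11) and (12), $I_2<1$.
- If $t>f(s)$, then $s'-s=t-t'>2\eta$. By (11) and (13), $I_2>1$.

This is the first condition of Definition IV.1. The construction and (8) are invariant under exchanging $(\mathbf A,s,f)$ with $(\mathbf B,t,g)$, so the second condition holds as well. $\square$

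### Proof of Theorem IV.3(ii)

Here $a_{ij}=1$ means that there is an arc from $j$ to $i$. We modify the preceding construction in both graphs.

- Take $Z=2n$, and give every class $2\Lambda\lceil\eta c_m\rceil$ nodes. The bounds $\Lambda e^{-m\eta}\ge16n^2$ and (9) still hold. Keep (E1), with arcs in both directions.
- In place of (E2), give each node of $V_j^\alpha$ exactly $\eta c_{k-j}D_k^\alpha$ in-neighbours in $V_k^\alpha$, for every $k>j$. Add no reverse arcs.
- In place of (E3), add two directed paths, each with $6m$ new interior nodes. One runs from $V_0^f$ to $V_m^g$, and the other from $V_0^g$ to $V_m^f$.

Both graphs are strongly connected.

At the $l$-th interior node of each path, give the value $2^{-l}$ to $\boldsymbol\zeta$ and to the vector $\mathbf z$ of Step 4(b). The last arc of a path then contributes

$$2^{-6m}\le\rho^{-m}\le(\eta/8)\Lambda e^{-m\eta}\kappa\rho^{-m}.$$

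So (10) remains valid for these two vectors, which are the only ones to which it was applied.

At an interior node, multiplication by $\mathbf A$ or $\mathbf B$ at most doubles the entry of either vector. Moreover, $\Lambda\ge2$, the hypothesis of (b) forces $\tau_1\le1/4$, and that of (12) forces $\tau_2\le1/4$. The upper bounds in Steps 3 to 5 therefore hold at these nodes too. The lower bounds use only (E1) and the arcs from later to earlier classes, so they are unchanged. Step 6 now applies as before.

Finally, $\Lambda=O(n^2e^{2L})$ and $\eta c_m=O(nL^2e^{2L})$, and there are $O(Ln)$ classes and path nodes. The total is $O(L^3e^{4L}\varepsilon^{-4})$ nodes. $\square$

### Proof of Theorem IV.2

By (2), every network satisfies $g_{\mathcal G}(f_{\mathcal G}(s))\le s$. This inequality passes to locally uniform limits, so admissibility is necessary.

Conversely, let $(f,g)$ be admissible. By Theorem IV.3(i), there are networks $\mathcal G_l$ that reproduce it with $L_l\to\infty$ and $\varepsilon_l\to0$. Fix $s>0$ and $0<\gamma<f(s)$. The points $(s,f(s)\pm\gamma)$ have positive distance from $\Gamma_f$, so $|f_{\mathcal G_l}(s)-f(s)|<\gamma$ for large $l$. Thus $f_{\mathcal G_l}\to f$ pointwise. These functions are monotone and $f$ is continuous, so the convergence is locally uniform. The same argument applies to $g$. $\square$
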